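# Exact tree projection of images is tractable only for orthogonal wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which wavelets the closest tree-sparse approximation to an image can be computed in polynomial time. Fix a dimension $D\ge2$ and a separable, compactly supported biorthogonal wavelet basis. If the basis is orthogonal, $O(Nk)$ operations are known to suffice for $N$ pixels and sparsity $k$. We prove that in every other case the problem is strongly NP-hard, as is best $k$-term approximation. For the 5/3 and 9/7 wavelets of JPEG 2000, both problems are NP-hard even when $D=1$. We also give an algorithm which, for $D\ge2$, comes within a factor $1+\varepsilon$ of the optimal error in $2^{O(\varepsilon^{1-D}\log(1/\varepsilon))}N^{1+o(1)}$ operations, without increasing $k$. Under Gap-ETH, this exponent is optimal up to the logarithm for every non-orthogonal basis.

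**Index Terms:** Sparse representations, biorthogonal wavelets, tree projection, NP-hardness, dynamic programming.

## I. Introduction

The large wavelet coefficients of a piecewise smooth signal tend to lie on a rooted subtree of the wavelet tree. Compression and model-based compressed sensing [1] therefore call for a *tree projection*: the signal closest to a given one among those synthesized from a rooted subtree of $k$ nodes. Cartis and Thompson [2] asked whether this projection can be computed exactly in polynomial time. Building on optimal tree pruning [3], they answered with an $O(Nk)$ dynamic program, called ETP.

Later work has concentrated on running time. There are nearly linear time approximation schemes [4], [5]. For general trees, the exact problem is subquadratically equivalent to $(\min,+)$-convolution [4], [6], and it is now known to be truly subquadratic for polynomially bounded integer weights [7].

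All of these algorithms minimize the error in the *coefficients*, which equals the error in the *signal* for an orthonormal basis. However, the wavelets most used for images, including both filter banks of JPEG 2000, are only biorthogonal [8], [9]. For them, the immediate guarantee for ETP loses the condition number of the Gram matrix, and the question of [2] remains.

Sparse approximation is NP-hard when the dictionary or analysis operator is part of the input [10]–[12]. Those reductions encode the instance in the matrix, so they say nothing about a fixed, well-conditioned basis. Guha and Harb [13] list the complexity of transform coding in wavelet bases as unresolved. They give a quasi-polynomial time approximation scheme for compactly supported wavelets under $\ell_p$ error, without a tree constraint.

In this paper, we settle the question for images and volumes. Exact tree projection is strongly NP-hard for *every* non-orthogonal wavelet, however close to orthogonal it may be (Theorem 3). Unless P = NP, the algorithm of [2] therefore covers all the tractable cases. In one dimension we prove NP-hardness for a class containing both JPEG 2000 wavelets (Theorem 6). We then give an almost linear time approximation scheme (Theorem 9). For $D\ge2$, its dependence on the accuracy matches our conditional lower bound up to a logarithm in the exponent.

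Closely related work [14], [15] treats quadratic optimization with indicator variables under a bounded treewidth assumption. The Gram matrices arising here do not in general have bounded treewidth.

## II. Further motivation and preliminaries

We fix a dimension $D$ and finite synthesis filters $h,g$ and analysis filters $\tilde h,\tilde g$ with real algebraic taps. Write $h_m[x]=h[x-2m]$, and similarly for the other filters. We make the usual assumptions on biorthogonal wavelets [8]:

- The families $\{h_m,g_m\}$ and $\{\tilde h_m,\tilde g_m\}$ are dual bases of $\ell_2(\mathbb Z)$.
- The taps of $g$ and of $\tilde g$ sum to zero. For each of $h$ and $\tilde h$, the even and odd taps have equal sums.
- The scaling functions $\phi,\tilde\phi$ have biorthogonal integer shifts and some positive Sobolev regularity.

Constants may depend on $D$ and the filters, but on nothing else. We normalize $\|\tilde g\|=1$, and call the bank *orthogonal* if the vectors $\tilde h_m,\tilde g_m$ are mutually orthogonal.

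Let $A(z)$, $B(z)$ and $\alpha(z)$ be the Laurent polynomials with coefficients $\langle\tilde h_0,\tilde h_l\rangle$, $\langle\tilde g_0,\tilde g_l\rangle$ and $\alpha_l=\langle\tilde h_0,\tilde g_l\rangle$. The analysis polyphase matrix has a Laurent polynomial inverse, so its determinant is a monomial. Hence

$$A(z)B(z)-\alpha(z)\alpha(1/z)\quad\text{is a positive constant.}\tag{1}$$

If $\alpha=0$, this forces $A$ and $B$ to be constant. Thus the bank is orthogonal if and only if $\alpha=0$.

As in [2], let $d=2^D$ and $N=d^J$. We use the periodic separable transform on the torus of side $n=2^J$. A node $i$ on level $j(i)\in\{1,\dots,J\}$ has one of $d-1$ orientations and a dyadic cell $C_i$ of side $\sigma_i=2^{J+1-j(i)}$. Its children have the same orientation and the $d$ subcells of $C_i$. The root, on level $0$, has the whole torus as its cell, with $\sigma_i=n$, and the nodes of level $1$ as its children.

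Let $S$ be the synthesis matrix, with columns $\psi_i$ and dual basis $\tilde\psi_i$. Let $\mathcal T_k$ be the set of rooted subtrees with $k$ nodes. The tree projection of $f\in\mathbb R^N$ attains

$$e_k(f)=\min_{T\in\mathcal T_k}\ \min_{\operatorname{supp}z\subseteq T}\|f-Sz\|^2 .\tag{2}$$

Best $k$-term approximation is the same problem with $T$ ranging over all sets of $k$ nodes.

In the orthogonal case, retained coefficients keep their values and the error is additive [2, Lemma 1]. The following lemma takes the place of this fact. Let $u_i=\pm\tilde\psi_i/\|\tilde\psi_i\|$, with signs at our disposal. Put $c_i=\langle f,u_i\rangle$, and call $\Gamma_{ii'}=\langle u_i,u_{i'}\rangle$ the *correlation* of $i$ and $i'$.

**Lemma 1.** *The least squared error attainable when a set $Z$ of nodes is dropped is*

$$E(Z)=c_Z^T\Gamma_{ZZ}^{-1}c_Z=\max_{\operatorname{supp}x\subseteq Z}\left(2c^Tx-x^T\Gamma x\right).\tag{3}$$

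*Proof:* The span of $\{\psi_i:i\notin Z\}$ is the orthogonal complement of the span of $\{u_i:i\in Z\}$. So $E(Z)$ is the squared norm of the projection of $f$ onto the latter, which is (3). □

In particular, $E$ is nondecreasing and $E(\{i\})=c_i^2$. Every vector $c$ comes from exactly one signal $f$.

We also need a standard decay estimate for $G=S^TS$. Distances are taken in the maximum norm on the torus. Choose a constant $\ell$ so that each $\psi_i$ is supported within $\ell\sigma_i/2$ of $C_i$. Call two nodes *neighbours*, written $i\sim i'$, if $\operatorname{dist}(C_i,C_{i'})\le\ell\max(\sigma_i,\sigma_{i'})$. For other pairs, $G_{ii'}=0$. A node has $O(1)$ neighbours on its own level and on each coarser level.

**Lemma 2.** *There are constants $C$ and $\theta<1$ such that $C^{-1}\|r\|^2\le r^TGr\le C\|r\|^2$ for all $r$, and such that for each node $i$ and level $j'\ge j(i)$,*

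$$\sum_{j(i')=j'}|G_{ii'}r_ir_{i'}|\le C\theta^{\,j'-j(i)}\Big(r_i^2+\sum_{i'\sim i,\ j(i')=j'}r_{i'}^2\Big).\tag{4}$$

*Proof:* Let $H$ denote upsampling followed by convolution with $h$, and let $\nabla$ be the first difference. A column of $H^a$ lists the coefficients of a translate of $\phi$ in the Riesz sequence $2^{a/2}\phi(2^a\cdot-m)$. Each column overlaps $O(1)$ others. Therefore $\|H^a\|=O(1)$ and, by Sobolev regularity,

$$\|\nabla H^a\|=O\big(\|\phi-\phi(\cdot-2^{-a})\|_{L^2}\big)=O(\theta^a)$$

for some $\theta<1$. Periodization preserves these bounds.

The level-$j$ columns of $S$ form $S_j=(H^{J-j})^{\otimes D}F_j$, where $F_j$ is one synthesis step on the detail coefficients and $F_0=1$. For $j<j'$,

$$S_{j'}^TS_j=F_{j'}^T\,K\,(H^{j'-j})^{\otimes D}F_j,$$

where $K$ is a circulant of bounded norm. Since $g$ sums to zero, each orientation block of $F_{j'}^T$ is a bounded operator times a first difference, which commutes with $K$. Hence $\|S_{j'}^TS_j\|=O(\theta^{j'-j})$, and the same holds for $j'=j$.

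The Cauchy–Schwarz inequality now gives (4), and summing over levels gives $\|S\|=O(1)$. The same argument for the dual basis gives $\|S^{-1}\|=O(1)$. □

## III. Hardness of exact tree projection

We write $\operatorname{ind}(\mathcal G)$ for the independence number of a graph. It increases by exactly one if an edge is subdivided twice. It also increases by exactly one if a vertex is *split*, that is, replaced by a three-vertex path whose ends divide its edges between them.

Computing $\operatorname{ind}$ is NP-hard for graphs of maximum degree three [16]. The gap exponential time hypothesis (Gap-ETH) [17] says that Max-3SAT with linearly many clauses needs exponential time to approximate within some constant factor. By the linear-size reductions of [18] and splitting, it implies the following. For some $\delta_0>0$, estimating $\operatorname{ind}$ to within $\delta_0\nu$ on $\nu$-vertex graphs of maximum degree three takes time $2^{\Omega(\nu)}$.

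**Theorem 3.** *Let $D\ge2$. If the bank is orthogonal, (2) can be solved in $O(Nk)$ operations. Otherwise:*

1. *Problem (2) is NP-hard, even for integer signals bounded by a polynomial in $N$.*
2. *Under Gap-ETH, no algorithm attains squared error at most $(1+\varepsilon)e_k(f)$ in time $2^{o(\varepsilon^{1-D})}N^{O(1)}$.*

*Both lower bounds also hold for best $k$-term approximation.*

The first assertion is the result of [2], applied after normalizing the basis. For the rest, we begin by finding graphs inside the fixed matrix $\Gamma$.

**Lemma 4.** *Let $D\ge2$ and let the bank be non-orthogonal. From a $\nu$-vertex graph $\mathcal G$ of maximum degree three, one can compute in polynomial time a graph $\mathcal G'$, the number $\operatorname{ind}(\mathcal G')-\operatorname{ind}(\mathcal G)$, and a set $W_0$ of finest-level nodes, where $N=O(\nu^{D/(D-1)})$. The set $W_0$ is partitioned into a junction for each vertex of $\mathcal G'$ and a wire for each edge, with these properties.*

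- *A junction is a single node, or three nodes with correlations $\rho,\kappa,\kappa$ satisfying $0<\kappa^2\le\rho\le\kappa<1$.*
- *A wire is a sequence in which consecutive nodes are correlated. Each end is correlated with one node of the corresponding junction. Some five consecutive nodes have equal positive consecutive correlations.*
- *No other distinct nodes of $W_0$ are correlated, and all correlations belong to a fixed finite set.*

*Proof:* We first draw $\mathcal G'$ by internally disjoint paths in a $D$-dimensional grid of side $O(\nu^{1/(D-1)})$.

For $D\ge3$, take $\mathcal G'$ to be $\mathcal G$ without its isolated vertices. The cube wiring construction [19] realizes any such graph with $m$ edges as a minor of a grid of side $O(m^{1/(D-1)})$. For maximum degree three, a minor gives the required drawing.

For $D=2$, draw $\mathcal G$ with crossings in a grid of side $O(\nu)$. Replace each crossing by the planar crossover of [16], which changes $\operatorname{ind}$ by a fixed amount, and split vertices until all degrees are at most three. These local changes fit after refining the grid by a constant factor.

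In either case, a further constant refinement gives every path a long straight stretch. We now assign nodes to the drawing, taking the torus large enough to avoid wrap-around.

*Case 1: $B$ is not constant.* Let $r>0$ be largest with $\beta=\langle\tilde g_0,\tilde g_r\rangle\ne0$. To $x\in\mathbb Z^D$ assign $\tilde g_{rx_1}\otimes\cdots\otimes\tilde g_{rx_D}$. Two of these vectors are correlated exactly when $\|x-x'\|_\infty\le1$.

Let $V$ be the invertible matrix with columns $\mathbf 1$ and $\mathbf 1-2e_a$ for $2\le a\le D$. Send a grid point $x$ to $2Vx$, and a grid edge $\{x,x+e_a\}$ to $V(2x+e_a)$. Images of points have even coordinates and images of edges have odd coordinates. So only a point and an edge can be correlated.

Their images differ by $Vm$, where $m$ has exactly one odd entry. Suppose that $Vm\in\{\pm1\}^D$, with first coordinate $\sum_am_a=1$, say. Then $m_a\in\{0,1\}$ for $a\ge2$, and so $m$ is a coordinate vector. Thus the correlation is $\beta^D$ for an incident point and edge, and zero otherwise. The nodes at vertices of $\mathcal G'$ are the junctions, and the other nodes along the paths are the wires.

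*Case 2: $B=1$.* The $\tilde g_m$ are orthonormal, so we may write

$$\tilde h_m=p_m+\sum_l\alpha_l\,\tilde g_{m+l},\tag{5}$$

with $p_m$ orthogonal to every $\tilde g_l$. By (1), the $p_m$ are mutually orthogonal. The assumptions on the sums of taps give $\sum_l\alpha_l=0$. Since $\alpha\ne0$, its first and last nonzero coefficients have indices $l_0<l_1$. Put $r=l_1-l_0$.

To the grid edge $\{x,x+e_a\}$ assign the tensor product with factor $\tilde h_{rx_a-l_0}$ in coordinate $a$ and $\tilde g_{rx_b}$ in each coordinate $b\ne a$. Expand these vectors by (5). Distinct edges share a component exactly when they share an endpoint. After normalization, the coefficient of that component is $\alpha_{l_0}/\|\tilde h\|$ at the lower endpoint and $\alpha_{l_1}/\|\tilde h\|$ at the upper one. Denote the two magnitudes by $0<a_-\le a_+<1$.

Reroute the drawing near each vertex so that it uses two directions of magnitude $a_-$ and one of magnitude $a_+$. Fill unused directions with edges that lead nowhere. These three edges form the junction. After choosing signs, $\rho=a_-^2$ and $\kappa=a_-a_+$, as required. The remaining edges form the wires.

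In both cases, consecutive correlations along a straight stretch are equal, and can be made positive by choosing signs. □

Next we prescribe $c$ on four kinds of *gadget*, where $0<\kappa<1$.

| Gadget | Correlations | $c$ |
|---|---|---|
| single | none | $1$ |
| pair | $\Gamma_{12}=\kappa$ | $\sqrt{1+\kappa}\,(1,1)$ |
| inverter | $\Gamma_{12}=\Gamma_{23}=\kappa$, $\Gamma_{13}=0$ | $(1,0,-1)$ |
| triangle | $\Gamma_{12}=\rho$, $\Gamma_{13}=\Gamma_{23}=\kappa$, $\kappa^2\le\rho\le\kappa$ | $\tau(1,1,1)$ |

Here $\tau>0$ is chosen so that the whole triangle has $E=3$. Put $\Phi(Z)=E(Z)-|Z|$, and let $x^Z$ be the maximizer in (3). For a gadget $P$, let $P_0$ be the set of its nodes with $c_i=0$.

**Lemma 5.** *Among the subsets of a gadget $P$, the minimizers of $\Phi$ are exactly $P$ and $P_0$. Moreover, $c_ix_i^Z>0$ whenever $i\in Z\subseteq P$ and $c_i\neq0$.*

*Proof:* The single and the pair are immediate.

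For the inverter, $\Gamma_{PP}c_P=c_P$, so $x^P=c_P$ and $\Phi(P)=\Phi(P_0)=-1$. Sets without the middle node have $\Phi=0$ and $x_i=c_i$. The middle node together with one end $i$ has $\Phi=1/(1-\kappa^2)-2>-1$ and $x_i=c_i/(1-\kappa^2)$.

For the triangle,

$$\Gamma_{PP}^{-1}\mathbf 1=\frac{(1-\kappa,\ 1-\kappa,\ 1+\rho-2\kappa)}{1+\rho-2\kappa^2}.$$

Since $\rho\ge\kappa^2$, these entries are positive, and their sum is

$$1+\frac{2(1-\kappa)^2}{1+\rho-2\kappa^2}\le\frac{3-\kappa}{1+\kappa}.$$

Hence $\tau^2>1+\kappa\ge1+\rho$. One node has $E=\tau^2>1$, and two nodes have $E\ge2\tau^2/(1+\kappa)>2$. In both cases the maximizer is positive on $Z$. □

*Proof of Theorem 3:* Take $W_0$ from Lemma 4 and make each junction a gadget. Divide each wire into singles, using one pair on the straight stretch if necessary, so that the number of gadgets in the wire is even.

A *contact* is a correlated pair of nodes $i,i'$ in different gadgets. We arrange that every contact satisfies

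$$\Gamma_{ii'}c_ic_{i'}<0.\tag{6}$$

To do so, move along each wire and choose the overall sign of $c$ on each gadget in turn. If the last contact violates (6), replace three consecutive singles on the straight stretch by an inverter. Their signs $(+,-,+)$ become $(+,0,-)$, which reverses all later choices and preserves the parity.

The gadgets and contacts now form a graph $\mathcal G''$, obtained by subdividing each edge of $\mathcal G'$ an even number of times. So $\operatorname{ind}(\mathcal G'')-\operatorname{ind}(\mathcal G)$ is known.

Only finitely many types of gadget and contact occur. Choose a constant $\eta\in(0,1/2]$ so that $2\eta$ is at most every gap between minimizers and non-minimizers in Lemma 5, and at most every value $2|\Gamma_{ii'}x^P_ix^{P'}_{i'}|$ at a contact between gadgets $P,P'$.

Multiply $c$ on each gadget $P$ by $\sqrt{1-\eta/E(P)}\ge1/\sqrt2$. Now $\Phi(P)=\Phi(P_0)-\eta$, while all proper subsets have $\Phi\ge\Phi(P_0)$. Each of the contact values above remains at least $\eta$.

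Given $Z\subseteq W_0$, substitute $x=\sum_Px^{Z\cap P}$ into (3). This gives

$$\Phi(Z)\ge\sum_P\Phi(Z\cap P)-2\sum_{\text{contacts}}\Gamma_{ii'}x_ix_{i'}.$$

By (6) and Lemma 5, every contact contributes a nonnegative amount. Let $I$ be the set of gadgets contained in $Z$, let $m(I)$ count the contacts within $I$, and let $\iota$ be the number of inverters. Then

$$\Phi(Z)\ge-\iota-\eta\big(|I|-m(I)\big)\ge-\iota-\eta\operatorname{ind}(\mathcal G'').\tag{7}$$

To attain equality, take $Z\cap P=P$ on a maximum independent set and $Z\cap P=P_0$ elsewhere. These pieces are mutually uncorrelated, so $E$ is additive over them.

Enlarging $N$ by a constant factor, add $|W_0|$ more finest-level nodes with $c_i=1$, uncorrelated with each other and with $W_0$. Call the enlarged set $W$. Give every node outside $W$ a value with $c_i^2=E(W)+1$, and put $k=N-|W_0|$.

An optimal solution drops only nodes of $W$. These are leaves, so the tree constraint is automatically satisfied. Dropping $Z\subseteq W_0$ and $|W_0|-|Z|$ added nodes costs $|W_0|+\Phi(Z)$. With or without the tree constraint, therefore,

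$$e_k(f)=|W_0|-\iota-\eta\operatorname{ind}(\mathcal G'')\le N.\tag{8}$$

Lemma 2 gives $E(W)=O(N)$ and $\|f\|=O(N)$. Since $\sqrt{e_k}$ is a distance function, rounding $f$ to multiples of $N^{-2}$ changes (8) by $o(1)$. Scaling to integers proves part 1.

A $(1+\varepsilon)$-approximation determines $\operatorname{ind}(\mathcal G)$ to within $\varepsilon N/\eta+o(1)$. This is below $\delta_0\nu$ for a suitable $\varepsilon=\Theta(\nu^{-1/(D-1)})$, which proves part 2. □

In one dimension there is no room for such wires. Instead, we use a single coarse wavelet to form a subset sum.

**Theorem 6.** *Let $D=1$. Suppose that $B$ is not constant and that $\tilde h(z)=\sum_x\tilde h[x]z^x$ has a nonzero root which is not a root of unity. Then (2) and best $k$-term approximation are NP-hard.*

The 5/3 and 9/7 banks satisfy both conditions. Their highpass filters have odd length greater than one, so the extreme even shift has nonzero correlation. Their analysis lowpass filters have roots off the unit circle [8]; for 5/3 these are $2\pm\sqrt3$.

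**Lemma 7.** *Let $p(z)$ be a polynomial with $p(0)=1$, coprime to $p(-z)$, with a root that is not a root of unity. Let $M(z)=\prod_{i\ge0}p(z^{2^i})$, and let $q\ne0$ be a polynomial. Then the runs of zero coefficients in $qM$ have bounded length.*

*Proof:* First, $M$ is not rational. Otherwise $M(z)=p(z)M(z^2)$ gives $\operatorname{ord}_\zeta M=\operatorname{ord}_\zeta p+\operatorname{ord}_{\zeta^2}M$ for $\zeta\ne0$. Extend the given root to a two-sided sequence with $\zeta_{i+1}=\zeta_i^2$. Its terms are distinct. Along it, the order of $M$ is nonincreasing, drops at least once, and is eventually zero in both directions. This is impossible.

Let $\Lambda=\deg p$, and let $v_y=(M_{y-\Lambda+1},\dots,M_y)$ be a window of coefficients, with $M_x=0$ for $x<0$. Then $v_{2y+b}=T_bv_y$ for $b=0,1$. Here $T_b$ sends a polynomial $V$ of degree below $\Lambda$ to the coefficients of $p(z)V(z^2)$ in degrees $\Lambda-1+b,\dots,2\Lambda-2+b$.

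Each $T_b$ is invertible. Indeed, if $T_bV=0$, then $p(z)V(z^2)=P(z)+z^{2\Lambda-1+b}R(z)$ with $\deg P\le\Lambda-2+b$. After multiplication by $p(-z)$, the left side is even and the two terms on the right occupy disjoint degrees. So $p(-z)P(z)=p(z)P(-z)$. Coprimality gives $P=0$, and then $V=0$.

Let $Y_s$ be the subspace of windows $v_y$ for which the coefficients of $qM$ with indices in $[2^sy+\deg q,\ 2^s(y+1))$ vanish. These are linear conditions independent of $y$. We have $T_bY_{s+1}\subseteq Y_s$, so $\dim Y_s$ is nonincreasing. Thus there is $s_0$ with $Y_{s+1}=T_b^{-1}Y_s$ for all $s\ge s_0$ and both $b$.

If some $v_y$ lay in $Y_{s_0}$, repeatedly halving $y$ would give $v_0\in Y_s$ for all large $s$. Then $qM$ would be a polynomial and $M$ would be rational. Hence every aligned block of $2^{s_0}$ coefficients contains a nonzero one. □

*Proof of Theorem 6:* We reduce from the following NP-complete form of subset sum. Given positive integers $w_1,\dots,w_m$ and $T\le\sum w_i$, is there a set $I$ with $|I|=m/2$ and $\sum_{i\in I}w_i=T$?

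Take a node $v$ whose cell is $[0,2^a)$, with $J-a$ a large constant. Let $U$ consist of $v$ and its descendants. The generating function of $\tilde\psi_v$ is

$$\Psi_a(z)=\tilde h(z)\tilde h(z^2)\cdots\tilde h(z^{2^{a-2}})\,\tilde g(z^{2^{a-1}}).$$

Let $s_-$ be the sum of the lowest tap indices of $\tilde h$ and $\tilde g$, and $s_+$ the sum of the highest. The hypotheses give $s_+-s_-\ge3$, so $s_-\le-1$ or $s_+\ge3$.

Apart from additive constants independent of $a'$, the dual wavelets in $U$ with cells of side $2^{a'}$ extend from $2^{a'-1}s_-$ to $2^a+2^{a'-1}(s_+-2)$. So $\tilde\psi_v$ protrudes beyond all its proper descendants by at least $2^{a-2}$ on one side. We treat the left side; for the right, reverse the polynomials.

Choose $r>0$ with $\langle\tilde g_0,\tilde g_r\rangle=\omega\beta$, where $\omega=\pm1$ and $0<\beta<1$. The numbers $q_x=\langle u_v,\tilde g_x+\omega\tilde g_{x+r}\rangle$ have generating function proportional to $(1+\omega z^{-r})\alpha(z)\Psi_{a-1}(z)$.

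Let $p$ be $\tilde h$, shifted and scaled so that $p(0)=1$. It is coprime to $p(-z)$ because the polyphase determinant is a monomial. The first $2^{a-2}$ coefficients of $\Psi_{a-1}$ are proportional to those of $M$. Lemma 7 therefore supplies $\Omega(2^a)$ pairs $(\tilde g_x,\tilde g_{x+r})$ with $q_x\neq0$, supported in disjoint parts of the protruding region.

Fix $\eta\in(0,1/2]$ with $(1+\eta)^4<(1+\beta)/(1-\beta)$. Up to a common factor, the $q_x$ lie in a fixed number field, with a common denominator and all conjugates bounded by $2^{O(a)}$. Their nonzero magnitudes therefore span a ratio of at most $2^{O(a)}$. For some $a=O(\log m)$, we can thus select $m$ pairs whose values, renamed $q_1,\dots,q_m$, satisfy $Q\le|q_i|\le(1+\eta)Q$ for some $Q\ge 2^{-O(a)}$.

Put $\delta=\eta/\sum w_i$ and $t_i=(1+\delta w_i)Q/|q_i|$. Set $c=t_i(1,-\omega)$ on pair $i$, and $c=0$ on $U\setminus\{v\}$. For a selection of one node from each pair,

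$$\sum_{i'\text{ selected}}\Gamma_{vi'}c_{i'}=c_*+Q\Big(|I|+\delta\sum_{i\in I}w_i\Big).\tag{9}$$

Here $c_*$ is the least possible value, and $I$ is the set of pairs in which the larger contribution is selected. Set $c_v=c_*+Q(m/2+\delta T)$ and $k=N-|U|-m$. Force all remaining nodes to be kept by giving them large values, as before.

At least $m$ nodes of the pairs must be dropped. Within pair $i$, the first costs $t_i^2$ and the second costs a further $t_i^2(1+\beta)/(1-\beta)$. By the choice of $\eta$ and monotonicity of $E$, the error exceeds $\sum t_i^2$ by at least a positive constant unless exactly one node of each pair is dropped. In that case all of $U$ is dropped too, which respects the tree constraint.

If (9) equals $c_v$, then $\sum_{\text{selected}}c_{i'}u_{i'}$ has the prescribed inner product with every dropped $u_i$. It is therefore the projection in Lemma 1, and the error is $\sum t_i^2$. Otherwise (9) differs from $c_v$ by at least $Q\delta$. The selected nodes together with $v$ then already cost at least $\sum t_i^2+Q^2\delta^2$.

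This gap survives rounding $f$ to polynomially many bits, and $N$ is polynomial in $m$. □

## IV. The BTP algorithm

Our algorithm for biorthogonal tree projection (BTP) works with the residual $r=y-z$, where $y=S^{-1}f$. The squared error is $r^TGr$, and $r_i=y_i$ at dropped nodes. We replace this quadratic form by an upper bound of small treewidth, which we minimize by dynamic programming.

The approach adapts the shifting technique [20], [21] and geometric dissection [22]. A wavelet tree cannot be shifted, and no parent constraint may be discarded. We therefore cut along dyadic hyperplanes, giving each hyperplane its chance to be cut at just one scale. This prevents the loss from accumulating over the $J$ levels.

**Boxes.** Let $L$ be the least power of two above $C_0/\varepsilon$, for a large constant $C_0$. Choose $t=O(\log L)$ with $\theta^t\le1/L$, and fix $u\in\{0,\dots,L-1\}$. For each power of two $\delta\le n/(2L)$, possibly less than one, *select* the hyperplanes

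$$x_a=(2m+1)\delta,\qquad m\equiv u\pmod L .$$

We call $\delta$ the *mesh* of such a hyperplane. It is determined by the hyperplane, so no hyperplane is selected for two values of $u$.

For a box $R$ with longest side $s$, let $\delta(R)$ be the largest power of two not exceeding $s/(6L)$. The first box is the torus. Cut it open along one selected hyperplane of mesh $\delta(R)$ in each direction, obtaining a cube as its only child.

Cut each subsequent box with $s\ge2$ across the middle third of its longest side, along a selected hyperplane of mesh $\delta(R)$. One exists because these hyperplanes are at most $s/3$ apart. Aspect ratios stay at most three. Hence there are $O(N)$ boxes, arranged in $\Delta=O(\log N)$ generations.

**Owners.** Call $i$ *near* a hyperplane if $C_i$ is within $(2\ell+1)\sigma_i$ of it. Every node starts at the first box. It stops at $R$, which becomes its *owner*, if $\sigma_i>\delta(R)$ and it is near a cut of $R$. Otherwise its cell is not cut, and it passes to the child containing that cell. Every node gets an owner, since terminal boxes are too small to contain a cell.

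Two neighbours are *linked* if their levels differ by at most $t$ and their owners are comparable in the tree of boxes. In particular, each node is linked to itself. It is also linked to its parent, since both owners contain its cell.

**The objective.** Let $X$ be the set of nodes $i$ near a selected hyperplane of mesh at least $\sigma_i$. For a sufficiently large constant $C_1$, put

$$w_i=C_1\Big(\frac1L+\sum_{i'\in X,\ i'\sim i,\ j(i')\le j(i)}\theta^{\,j(i)-j(i')}\Big),$$

$$Q_u(r)=\sum_{(i,i')\text{ linked}}G_{ii'}r_ir_{i'}+\sum_iw_ir_i^2 .$$

Charge each term, and each parent constraint, to the lowest owner of the nodes involved. Let $\operatorname{own}(R)$ be the set of nodes owned by $R$. Let $\partial R$ consist of the nodes owned strictly above $R$ that are linked to a node owned at or below $R$. Everything charged to $R$ involves only $\partial R\cup\operatorname{own}(R)$. This set also contains $\partial R'$ for each child $R'$ of $R$.

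**Rounding.** For each node, take the maximum of $|y_i|$ over its subtree, and let $b$ be the $(k+1)$-th largest of these maxima. Every tree in $\mathcal T_k$ drops a coefficient of magnitude at least $b$, and some tree drops none larger. With $\mu=1/(L\Delta)$, define

$$\mathcal V=\{0\}\cup\Big\{\pm\tfrac{b}{LN}(1+1/L)^m\Big\}_{m\ge0},\qquad \mathcal F=\{0\}\cup\Big\{\pm\tfrac{\mu b^2}{N}(1+\mu)^m\Big\}_{m\ge0}.$$

Truncate these sets at magnitudes $C_2Nb$ and $C_2Nb^2$ respectively, for a large constant $C_2$. The *label* of a node is either "dropped", meaning $r_i=y_i$, or "kept" with a value $r_i\in\mathcal V$.

**Algorithm 1. Biorthogonal tree projection (BTP).**

**Inputs:** $f\in\mathbb R^N$, $1\le k<N$, $0<\varepsilon\le1/2$.

**Initialize:** Compute $y$ and $b$. If $b=0$, return $y$.

**Build the tables:** For each $u$, construct the boxes and $Q_u$. Each box $R$ has one table of (value, count) entries for each labelling of $\partial R$. Process the boxes with children first, as follows.

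1. Enumerate the labellings of $\partial R\cup\operatorname{own}(R)$ that obey the parent constraints charged to $R$.
2. For each, enumerate the choices of one entry from the corresponding table of each child.
3. Add their values to the terms charged to $R$, and round upwards to $\mathcal F$. Discard sums outside its range.
4. Add their counts to the number of kept nodes in $\operatorname{own}(R)$.
5. For each labelling of $\partial R$ and each rounded value, store an entry of least count.

**Backtrack:** Over all $u$, choose an entry of the first box with count at most $k$ and least value. Recover its labelling $r$.

**Output:** $z=y-r$.

## V. Complexity analysis

Put $w=\varepsilon^{1-D}$ for $D\ge2$, and $w=\log_2(1/\varepsilon)$ for $D=1$.

**Lemma 8.** *Every box satisfies $|\partial R\cup\operatorname{own}(R)|=O(w)$. For every $r$,*

$$r^TGr\le\min_uQ_u(r)\le\big(1+O(1/L)\big)\,r^TGr.\tag{10}$$

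*Proof:* Let $R$ have longest side $s$. Suppose that $i\in\partial R$ is owned by $R'$ and linked to a node $i'$ owned at or below $R$. Let $\Pi$ be a cut of $R'$ that is near $i$. If $\sigma_{i'}\ge2\sigma_i$, then

$$\operatorname{dist}(C_{i'},\Pi)\le\ell\sigma_{i'}+(2\ell+2)\sigma_i\le(2\ell+1)\sigma_{i'},$$

and $i'$ could not have passed $R'$. Hence $\sigma_{i'}\le\sigma_i$.

It follows that $C_i$ is within $O(\sigma_i)$ of both $R$ and $\Pi$. As $\Pi$ misses the interior of $R$, the cell is within $O(\sigma_i)$ of a face of $R$. Moreover,

$$s/(12L)<\delta(R)\le\delta(R')<\sigma_i\le2^ts .$$

Each cell size $\sigma$ in this range contributes $O(1+(s/\sigma)^{D-1})$ nodes, for a total of $O(L^{D-1}+\log L+t)=O(w)$. The same count, taken along the cuts of $R$, bounds $|\operatorname{own}(R)|$.

Next, let $i\sim i'$ have incomparable owners, with $j(i)\le j(i')$. The owners have disjoint interiors, so a face of the owner of $i$ is within $\ell\sigma_i$ of $C_i$. This face lies on a cut of an earlier box, which $i$ passed despite being near that cut. The cut thus has mesh at least $\sigma_i$, and $i\in X$.

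Every nonzero term of $r^TGr$ omitted from $Q_u$ therefore has a level gap above $t$, or has a member of $X$ on its coarser level. Sum (4) over these two classes of terms. Their absolute values total at most $\sum_iw_ir_i^2$, so

$$r^TGr\le Q_u(r)\le r^TGr+2\sum_iw_ir_i^2 .$$

Hyperplanes of mesh at least $\sigma_i$ lie at multiples of $\sigma_i$, so only $O(1)$ of them are near $i$. Each is selected for at most one $u$. Thus each node belongs to $X$ for $O(1)$ values of $u$, and the average of $w_i$ over $u$ is $O(1/L)$. The lower bound in Lemma 2 now gives (10). □

**Theorem 9.** *BTP returns a vector $z$, supported in a tree of $\mathcal T_k$, with $\|f-Sz\|^2\le(1+\varepsilon)e_k(f)$. It is deterministic and uses $2^{O(w\log(1/\varepsilon))}N^{1+o(1)}$ arithmetic operations and comparisons.*

*Proof:* Write $e=e_k(f)$, assume $b>0$, and let $r^*$ be an optimal residual. The definition of $b$ and Lemma 2 give

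$$b^2\le\|r^*\|^2=O(e),\qquad e=O(Nb^2).$$

Round the kept entries of $r^*$ towards zero into $\mathcal V$. The resulting labelling $r$ satisfies $\|r-r^*\|\le2\|r^*\|/L$. By Lemmas 2 and 8, some $u$ has $Q_u(r)\le(1+O(1/L))e$.

Follow this labelling through the tables, and let $\xi\ge0$ be the sum of all rounding errors in step 3. By (4) and $w_i=O(1)$, the absolute values of the terms of $Q_u(r)$ sum to some $\Sigma=O(e)$.

Rounding a number $x$ adds at most $\mu|x|+\mu b^2/N$. Boxes in one generation have disjoint sets of descendants, so the numbers rounded in that generation have absolute sum at most $\Sigma+\xi$. Hence

$$\xi\le\Delta\mu(\Sigma+\xi)+O(\mu b^2),$$

which gives $\xi=O(e/L)$. All intermediate values are $O(Nb^2)$ in magnitude, so none is discarded. Step 5 can only replace an entry by one with the same value and no larger count. The first box therefore has an entry of count at most $k$ and value at most $(1+O(1/L))e$.

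Conversely, rounding is upwards, so the value of any entry of the first box is at least $Q_u$ of its labelling. By (10), it is at least the true squared error. The kept nodes are closed under taking parents, and so lie in a tree of $\mathcal T_k$. Taking $C_0$ large proves the error bound.

By translation invariance, the required entries of $G$ come from one row per level and orientation, at a total cost of $O(N\log N)$. There are $L$ values of $u$ and $O(N)$ boxes. Both $\mathcal V$ and $\mathcal F$ have size $(L\log N)^{O(1)}$. By Lemma 8, the total cost is $N(L\log N)^{O(w)}$.

Finally, $(\log N)^{O(w)}$ is $N^{o(1)}$ if $w\le\sqrt{\log N}$, and is $w^{O(w)}$ otherwise. This gives the stated bound. □

The same algorithm applies to best $k$-term approximation if we omit the parent constraints and take $b$ to be the $(k+1)$-th largest $|y_i|$.

## VI. Conclusion

For separable wavelets in two or more dimensions, orthogonality is exactly the condition under which tree projection can be computed in polynomial time, unless P = NP. For every other wavelet, any fixed accuracy is attainable in almost linear time. Under Gap-ETH, the exponential dependence on $\varepsilon^{1-D}$ cannot be avoided. BTP establishes this complexity, but has not been implemented or tuned for practical use.

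In one dimension the classification is incomplete. Theorem 6 does not cover non-orthogonal banks whose analysis highpass filter is orthogonal to its even shifts, or whose analysis lowpass filter has only roots of unity as nonzero roots. Theorem 9 does apply to them, with running time $2^{O(\log^2(1/\varepsilon))}N^{1+o(1)}$.
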